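# Resonances and exact convergence rates of sum-up rounding along the Hilbert curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-up rounding turns a relaxed control into a binary one by traversing the cells of a grid in a prescribed order. For the Poisson equation on the unit square and the ordering induced by the Hilbert curve, Kirches, Manns and Ulbrich reported a state error proportional to the cell volume and proved every order below $1/5$. We ask for which controls the observed order one is correct. We consider two control values and the $L^2$-error of the state. Over all relaxed controls, the worst order is exactly $1/2$, and a single $C^\infty$ control attains it. Over the controls that are constant on the cells of a fixed dyadic grid, the worst order is exactly
$$\kappa=\tfrac32-\log_{16}\big(4+\sqrt5\big)=0.8398\ldots,$$
and the constant control $1/5$ attains it. Almost every control in this class nevertheless has order one. The exponent $\kappa$ is caused by the ordering: one built from the Rudin–Shapiro sequence gives order one, up to logarithms, for the whole class.

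**Keywords** Mixed-integer optimal control · Sum-up rounding · Convergence rates · Hilbert curve · Exponential sums

**Mathematics Subject Classification** 41A25 · 49M25 · 11L07 · 90C11

## 1 Introduction

We study the rounding step for the binary control problem
$$\inf_\omega\ j(K\omega)\quad\text{s.t.}\quad \omega(x)\in\{0,1\}\ \text{ for a.a. }x\in\Omega, \tag{P}$$
where $y=K\omega\in H_0^1(\Omega)$ solves $-\Delta y=\omega$. The combinatorial integral approximation decomposition first solves the relaxation of (P) with $[0,1]$-valued controls. It then rounds the result on a grid, commonly by sum-up rounding (SUR) [13]. The error is controlled through the *integrality gap*, the largest modulus of the integral of the rounding error over an initial segment of the cells. For SUR, this gap is at most proportional to the largest cell volume $\overline\Delta$.

In several dimensions, the cells must be ordered first. Manns and Kirches [10] proved convergence for orderings that are conserved under refinement, such as that of the Hilbert curve. Kirches, Manns and Ulbrich [8, Thm 4.5] obtained a rate in $H^{-1}$, with any order below $1/5$ in dimension $d=2$ and the order $2/(d^2+3d)$ for $d\ge3$. They were motivated by an experiment with the Hilbert ordering in which the state error behaves like $\overline\Delta$ [8, Fig. 2]. Later work treats adaptive grids [2] and replaces SUR by randomized rounding [9]. To our knowledge, the observed order has been neither explained nor refuted.

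We determine how the order depends on the control. Consecutive rounding errors form small dipoles that point along the curve. Order one requires cancellation among these dipoles, which the integrality gap cannot detect. The cancellation deteriorates when the period of the rounding pattern resonates with the turns of the curve.

Several related ideas come from other fields. SUR along a space-filling curve is the halftoning method of Witten and Neal [16]. The order $1/d$ appears in quadrature of Lipschitz functions along the Hilbert curve [7]. In one dimension, Güntürk [6] used exponential sums to improve the basic error bound for first-order sigma-delta modulation, which is SUR with two values. Our sums are analogues of the Thue–Morse sums of Gelfond [5], see also [4], and we adapt his device of estimating two consecutive factors together. The digit description of the Hilbert curve is classical [14]. A link between plane curves and Rudin–Shapiro sequences appears in [11].

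### 1.1 Contributions

For two control values, the unit square and the Hilbert ordering, we prove the following rates for the $L^2$-error of the state. All three are sharp up to constant factors.

| Relaxed controls | Error | Theorem |
|---|---|---|
| Worst measurable control, and worst $C^\infty$ control | $\overline\Delta^{1/2}$ | 3.1, 3.3 |
| Worst control that is cellwise constant on a fixed dyadic grid | $\overline\Delta^{\kappa}$ | 4.5 |
| Almost every such cellwise constant control | $\overline\Delta$ | 5.1 |

Theorem 4.5 is the main result. It also gives the exact dependence on the grid of the relaxed control, and thus the gain from rounding on a finer grid than the one used for the relaxation.

The first line of the table holds with order $1/d$ for every order conserving dyadic dissection in dimension $d\ge2$. Its upper bound improves the exponent of [8] to the optimal one on general quasi-uniform dissections with bounded refinement ratio.

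We also obtain order one, up to logarithms, in two planar settings. The first is almost every small constant shift of an $H^1$ control that stays away from $0$ and $1$, with the Hilbert ordering. The second is every cellwise constant control, with a Rudin–Shapiro ordering.

### 1.2 Structure of the article

Section 2 fixes the setting, and Sect. 3 treats arbitrary orderings. Section 4 derives the exponent $\kappa$. Section 5 covers typical controls, and Sect. 6 constructs an ordering without resonances. We conclude in Sect. 7. Auxiliary estimates are collected in Appendix A.

### 1.3 Notation

We write $e(x)=e^{2\pi ix}$ and $\psi(t)=t-\lfloor t+\frac12\rfloor\in[-\frac12,\frac12)$. Thus $|\psi(t)|$ is the distance from $t$ to $\mathbb Z$. The $L^p$-norm is $\|\cdot\|_p$. Positive constants $c,C$ may change from line to line and never depend on the grid levels. The relation $x=\Theta(y)$ means $cy\le x\le Cy$.

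## 2 Standing assumptions and sum-up rounding

Except in Theorem 3.1, we let $\Omega=(0,1)^d$ with $d\ge2$. A *relaxed control* is a measurable function $a:\Omega\to[0,1]$. On grid level $n\geq 0$ we put $h=2^{-n}$, $N=2^{dn}$ and $\overline\Delta_n=h^d$.

**Definition 2.1** A *dyadic dissection* numbers the dyadic cubes of each level $n$ as $S^{(n)}_0,\dots,S^{(n)}_{N-1}$, in such a way that the children of $S^{(n)}_l$ are the cubes $S^{(n+1)}_{2^dl+s}$, $0\le s<2^d$.

These are order conserving domain dissections in the sense of [8, Def. 3.2]. We denote by $E_n$ the averaging operator on the cells of level $n$. The set of relaxed controls that are constant on the cells of level $m$ is $X_m$.

**Definition 2.2** (*Sum-up rounding*) Let $a_k$ be the mean of $a$ on $S_k^{(n)}$, and let $A_k=\sum_{i<k}a_i$. The control $\omega^{(n)}$ takes the value $\omega_k=1$ on $S_k^{(n)}$ if $A_{k+1}-\sum_{i<k}\omega_i\ge\frac12$, and $\omega_k=0$ otherwise.

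This is [8, Def. 6.1] applied to $(a,1-a)$. By induction, the accumulated error $\phi_k=\sum_{i<k}(a_i-\omega_i)$ stays in $[-\frac12,\frac12)$. Hence
$$\phi_k=\psi(A_k),\qquad a_k-\omega_k=\phi_{k+1}-\phi_k. \tag{2.1}$$
The quantity of interest is
$$\operatorname{err}_n(a)=\|K(a-\omega^{(n)})\|_2 .$$
For lower bounds we use that
$$\Big|\int fw\Big|\le\|Kf\|_2\,\|\Delta w\|_2\qquad\text{for }f\in L^2(\Omega),\ w\in C_c^\infty(\Omega). \tag{2.2}$$

## 3 Convergence rates for arbitrary orderings

### 3.1 The optimal rate in $H^{-1}$

**Theorem 3.1** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with a sequence of ordered finite partitions. Assume that every cell is a union of consecutive cells of each later partition. Let the cells of level $n$ have diameter at most $h_n$ and volume at least $ch_n^d$, where $h_n\downarrow0$ and $h_{n-1}\le Ch_n$.*

*If $|f|\le1$ and the integrals of $f$ over all initial segments of level $n$ are bounded in modulus by $Ch_n^d$, then $\|f\|_{H^{-1}}\le C'h_n$, with $C'$ independent of $f$ and $n$.*

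*Proof* Extend $w\in H_0^1(\Omega)$ by zero. Each cell of level $i$ lies in a ball of radius $h_i$, and these balls have bounded overlap by the volume bound. Poincaré's inequality on the balls gives $\|w-E_iw\|_2\le Ch_i\|\nabla w\|_2$. For $i\le n$, each cell of level $i$ is a difference of two initial segments of level $n$. Hence $|E_if|\le Ch_n^d/h_i^d$.

Select levels $0=i_0<\dots<i_J=n$ as follows: $i_{j+1}$ is the first level $i$ with $h_i\le h_{i_j}/2$, or $n$ if that comes earlier. Then $h_{i_{j-1}}\le Ch_{i_j}$, and
$$\int fw=\int f(w-E_nw)+\sum_{j=1}^J\int E_{i_j}f\,(w-E_{i_{j-1}}w)+\int E_0f\,w .$$
The right-hand side is bounded by $C\big(h_n+h_n^d\sum_{j=0}^Jh_{i_j}^{1-d}\big)\|\nabla w\|_2$. Since $d\ge2$, the sum is at most $Ch_n^{1-d}$. □

The hypotheses on the grids follow from those of [8, Thm 4.5 and Prop. 4.9]. Applied componentwise, the theorem gives the order $1/d$ for any number of control values and any algorithm with integrality gap $O(\overline\Delta)$.

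**Proposition 3.2** *Let $a$ be a relaxed control that is not a.e. binary. There is $c>0$ such that, for all large $n$ and all binary $\omega\in X_n$,*
$$\|a-\omega\|_{H^{-1}}\ge ch\qquad\text{and}\qquad\|K(a-\omega)\|_2\ge ch^2 .$$

*Proof* Take $0\le b\in C_c^\infty(\Omega)$ with integral one, extend it periodically, and put $w=(1-2\omega)\,b(\cdot/h)\in C_c^\infty(\Omega)$. Then
$$\int(a-\omega)w\ \ge\ \int\min\{a,1-a\}\,b(\cdot/h)\ \longrightarrow\ \int\min\{a,1-a\}>0 .$$
Moreover, $\|\nabla w\|_2\le Ch^{-1}$ and $\|\Delta w\|_2\le Ch^{-2}$. □

In the plane, the order of $\operatorname{err}_n(a)$ therefore lies between $1/2$ and $1$ for every non-binary control.

### 3.2 Saturation for smooth controls

Neither smoothness of the control nor a good ordering improves the worst case.

**Theorem 3.3** *For every dyadic dissection there are $a\in C^\infty(\overline\Omega)$ with $\frac14\le a\le\frac34$, $w\in C_c^\infty(\Omega)$ and $c>0$ such that*
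$$\int(a-\omega^{(n)})w\ge ch\qquad\text{for all large }n .$$
*In particular, $\operatorname{err}_n(a)=\Theta(\overline\Delta_n^{1/d})$.*

*Proof* Fix $w\in C_c^\infty(\Omega)$ with $w(x)=\sum_{r=1}^d2^{r-1}x_r$ on $[\frac14,\frac34]^d$. Let $w_k$ be its mean on $S_k^{(n)}$, and put $D_k=D_k^{(n)}=w_{k-1}-w_k$. For smooth $a$, we have $\int(a-E_na)w=\int(a-E_na)(w-E_nw)=O(h^2)$. Summation by parts in (2.1) then gives
$$\int(a-\omega^{(n)})w=\frac1N\sum_{k=1}^{N-1}\phi_kD_k+O(h^2). \tag{3.1}$$

For odd $k$, the cells $k-1$ and $k$ have the same parent. If the parent lies in $[\frac14,\frac34]^d$, then $|D_k|\ge h$. Hence, for $n\ge3$,
$$\sum_{k\text{ odd}}|D_k|\ge2^{-d-1}Nh. \tag{3.2}$$

Next, let $I=(l2^{-di},(l+1)2^{-di})$. If the smallest common ancestor of the cells $k-1$ and $k$ has side $2^jh$, then $|D_k|\le C2^jh$ and $2^{d(j-1)}$ divides $k$. At most $|I|N2^{-d(j-1)}$ such $k$ satisfy $k/N\in I$. Summing over $j\geq1$ and using $d\ge2$, we obtain
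$$\sum_{k/N\in I}|D_k|\le C_1|I|Nh. \tag{3.3}$$

For the control $\frac12$, SUR meets a tie at every odd $k$. We decide these ties by a smooth perturbation. Fix $\nu_0\in\mathbb N$ with $C_12^{-d\nu_0}\le2^{-d-4}$. For $\nu\ge1$, put
$$Z_\nu=\{k2^{-d\nu}\in(0,1):k\text{ odd}\},\qquad\varepsilon_\nu=2^{-d(2\nu+\nu_0)} .$$
The sets $Z_\nu$ are pairwise disjoint.

For $t=k2^{-d\nu}\in Z_\nu$, choose $s_t\in\{\pm1\}$ with $s_tD_k^{(\nu)}\le0$. Let $b_t^-$ and $b_t^+$ be smooth functions of integral one, compactly supported in the cells of level $2\nu+\nu_0$ with indices $t/\varepsilon_\nu-1$ and $t/\varepsilon_\nu$, respectively. Define
$$a=\frac12+\sum_{\nu\ge1}\eta_\nu\sum_{t\in Z_\nu}s_t(b_t^--b_t^+).$$
Here $0<\eta_\nu\le\varepsilon_\nu$ is so small that the $\nu$-th summand has $C^\nu$-norm at most $2^{-\nu-2}$. Then $a$ is smooth and $\frac14\le a\le\frac34$.

The term belonging to $t\in Z_\nu$ contributes $N\eta_\nu s_t$ to $A_k$ if $k/N=t$, and nothing if $|k/N-t|\ge\varepsilon_\nu$. Call $k$ *bad* if $0<|k/N-t|<\varepsilon_\nu$ for some $\nu$ and $t\in Z_\nu$. By (3.3),
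$$\sum_{k\text{ bad}}|D_k|\le C_1Nh\sum_\nu2^{d\nu}\varepsilon_\nu\le2^{-d-4}Nh .$$

If $k$ is odd and not bad, then $t=k/N\in Z_n$ and $\phi_k=-s_t(\frac12-N\eta_n)$. Since $N\eta_n\le\frac14$, we have $\phi_kD_k\ge|D_k|/4$.

If $k$ is even and not bad, then $\phi_k=0$ unless $k/N\in Z_\nu$ for some $\nu<n$. In that case $|\phi_k|\le\min\{1,N2^{-2d\nu}\}$ and $|D_k|\le C2^{-\nu}$. These indices contribute at most
$$C\sum_{\nu<n}2^{(d-1)\nu}\min\{1,N2^{-2d\nu}\}\le C2^{(d-1)n/2}=o(Nh).$$

With (3.2), we conclude $\sum_k\phi_kD_k\ge(2^{-d-3}-2^{-d-4}-o(1))Nh$, and (3.1) proves the first claim. The second follows from (2.2) and Theorem 3.1. □

## 4 The Hilbert dissection and cellwise constant controls

From now on $d=2$, so $N=4^n$ and $\overline\Delta_n=4^{-n}$. On the square, $K$ is an isomorphism from $L^2$ onto $H^2\cap H_0^1$. Therefore
$$\operatorname{err}_n(a)\le C\sup\Big\{\int(a-\omega^{(n)})w:\ w\in H^2\cap H_0^1,\ \|w\|_{H^2}\le1\Big\}. \tag{4.1}$$
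We abbreviate
$$\Lambda=4+\sqrt5,\qquad\rho=\sqrt\Lambda\in(2,4),\qquad\kappa=\log_4(8/\rho).$$

### 4.1 A flux representation of the rounding error

The Hilbert dissection is generated by the maps
$$T_0(x)=\tfrac12(x_2,x_1),\quad T_1(x)=\tfrac12(x_1,x_2+1),\quad T_2(x)=\tfrac12(x_1+1,x_2+1),\quad T_3(x)=\tfrac12(2-x_2,1-x_1).$$
If $k$ has the base-4 digits $k_1\dots k_n$, leading zeros included, put $T_k^{(n)}=T_{k_1}\circ\dots\circ T_{k_n}$ and $S_k^{(n)}=T_k^{(n)}(\Omega)$. The curve enters this cell at $p_k=T_k^{(n)}(0,0)$ and leaves it at $p_{k+1}=T_k^{(n)}(1,0)$. We have $p_0=(0,0)$ and $p_N=(1,0)$.

The linear part of $T_k^{(n)}$ is $hg_k$ with $g_k$ orthogonal. For $u=(1,1)$ and $v=(1,-1)$,
$$g_ku=\sigma_ku,\qquad g_kv=\tau_kv,\qquad\sigma_k=(-1)^{\#\{i:\,k_i=3\}},\qquad\tau_k=(-1)^{\#\{i:\,k_i=0\}}=\sigma_{N-1-k}.$$
Thus the center $c_k$ of the cell satisfies
$$c_k-p_k=\tfrac h2\sigma_ku,\qquad p_{k+1}-c_k=\tfrac h2\tau_kv. \tag{4.2}$$
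We define the *flux* of the rounding as
$$F_n=\sum_{k<N}\big(\phi_k\sigma_ku+\phi_{k+1}\tau_kv\big)\chi_{S_k^{(n)}} .$$

**Lemma 4.1** *For every relaxed control $a$ and every $w\in H^2\cap H_0^1$,*
$$\Big|\int(E_na-\omega^{(n)})w+\frac h2\int F_n\cdot\nabla w\Big|\le Ch^2\|w\|_{H^2}.$$

*Proof* Let $w_k$ be the cell means of $w$. Since $w(p_0)=w(p_N)=0$, (2.1) and telescoping give
$$\int(E_na-\omega^{(n)})w=h^2\sum_k\Big(\phi_{k+1}\big(w_k-w(p_{k+1})\big)-\phi_k\big(w_k-w(p_k)\big)\Big).$$
On each cell, replace $w$ by its affine approximation from Lemma A.2. By (4.2), the sum becomes $-\frac h2\int F_n\cdot\nabla w$. The error is at most $Ch^3\sum_k\|D^2w\|_{L^2(S_k^{(n)})}\le Ch^2\|w\|_{H^2}$. □

On the $4^j$ subcells of a cell of level $n-j$, the signs $\sigma$ run through $\pm(\sigma_0,\dots,\sigma_{4^j-1})$. The signs $\tau$ run through the reversed sequence, again up to a common sign. This leads to the quantities
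$$B_j(\theta)=\sup_{\beta\in\mathbb R,\ \pm}\Big|\sum_{k<4^j}\sigma_k\psi(\beta\pm k\theta)\Big| .$$
For $a\in X_m$ and $0\le j\le n-m$, we obtain
$$\|E_{n-j}F_n\|_\infty\le2\cdot4^{-j}\max_{\theta\in a(\Omega)}B_j(\theta). \tag{4.3}$$
Combining (4.1), Lemma 4.1, (A.2) and $B_0=\frac12$ yields
$$\operatorname{err}_n(a)\le C\,2^m4^{-n}\sum_{j=0}^{n-m}2^{-j}\max_{\theta\in a(\Omega)}B_j(\theta)\qquad\text{for }a\in X_m,\ m\le n. \tag{4.4}$$

### 4.2 Exponential sums

The digit structure of $\sigma$ gives the factorization
$$R_j(x):=\sum_{k<4^j}\sigma_ke(kx)=\prod_{i<j}P(4^ix),\qquad P(x)=1+e(x)+e(2x)-e(3x).$$

**Lemma 4.2** *For all $j\ge0$ and $x\in\mathbb R$, we have $|R_j(x)|\le\sqrt2\,\rho^j$.*

*Proof* Put $y=2\cos2\pi x$. Then $|P(x)|^2=W(y):=4+4y-y^3\le8$, and the map $x\mapsto4x$ becomes $t(y)=y^4-4y^2+2$. The point $y_0=2\cos\frac{2\pi}5=\frac{\sqrt5-1}2$ is fixed by $t$, and
$$W(y)-\Lambda=-(y-y_0)(y-y_0-1)(y+\sqrt5).$$
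Hence, on $[-2,2]$, we have $W(y)>\Lambda$ only for $y\in(y_0,y_0+1)$. We claim that $W(y)W(t(y))\le\Lambda^2$ on this interval. Let $y_1=(2-\sqrt2)^{1/2}$.

For $y\in[y_1,y_0+1]$, we have $t(y)\in[-2,0]$ and so $W(t(y))\le4$. The product is at most $32<\Lambda^2$.

For $y\in[y_0,y_1]$, we have $t(y)\in[0,y_0]$. Moreover $t'(y)\le-4$, because $t'(y_0)=-4$ and $t''<0$ on this interval. The quotient $W'/W$ is at most $4/6$ at $y$ and at least $2/8$ at $t(y)$. The logarithmic derivative of the product is thus at most $\frac23-1<0$. The product equals $\Lambda^2$ at $y_0$, so the claim follows.

Now run through the factors of $|R_j(x)|^2$ in order. Whenever a factor that is not yet paired exceeds $\Lambda$, pair it with its successor. Only the last factor can remain unpaired while exceeding $\Lambda$, and it is at most $8\le2\Lambda$. □

Inserting this bound into a Fourier expansion of $\psi$ would lose a factor $j$. To avoid the loss, we show that few multiples of one frequency can be nearly extremal.

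**Proposition 4.3** *For all $j\ge0$ and $\theta\in\mathbb R$, we have $B_j(\theta)\le C\rho^j$.*

*Proof* Let $j\ge1$. Since $R_i(0)=2^i$, splitting into base-4 blocks bounds all partial sums of $\sigma_0,\dots,\sigma_{4^j-1}$ by $3\cdot2^j$. By Lemma A.3, it suffices to prove
$$\sum_{1\le\mu\le q/2}\frac{|R_j(\mu\vartheta)|}{\mu}\le C\rho^j$$
for reduced fractions $\vartheta=p/q$ with $q<4^j$. Lemma 4.2 handles $\mu\le16$.

Let $\ell\ge2$ satisfy $16^{\ell-1}<q/2$, and put $Q=4^\ell$. Then $Q<q$. Dirichlet's approximation theorem gives an integer $1\le t\le Q$ with $|\psi(t\vartheta)|<1/Q$. Since $t<q$, we also have $|\psi(t\vartheta)|\ge1/q>4^{-j}$. Choose $i\ge0$ with
$$\frac1{4Q}\le4^i|\psi(t\vartheta)|<\frac1Q .$$
Then $i+\ell<j$, and Lemma 4.2 gives
$$|R_j(x)|=|R_i(x)R_\ell(4^ix)R_{j-i-\ell}(4^{i+\ell}x)|\le2\rho^{j-\ell}|R_\ell(4^ix)| .$$

Along a progression $\mu=\mu_0+st$, $0\le s<Q$, the points $4^i\mu\vartheta$ are $1/(4Q)$-separated modulo one. By the large sieve (A.3) and the Cauchy–Schwarz inequality, the sum of $|R_\ell(4^i\mu\vartheta)|$ over the progression is at most $\sqrt5\,Q^{3/2}$. The set $\{1,\dots,Q^2\}$ is covered by $t\lceil Q/t\rceil\le2Q$ such progressions. Hence
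$$\sum_{16^{\ell-1}<\mu\le16^\ell}\frac{|R_j(\mu\vartheta)|}\mu\le\frac{16}{Q^2}\cdot2Q\cdot\sqrt5\,Q^{3/2}\cdot2\rho^{j-\ell}=C\rho^j\Big(\frac2\rho\Big)^\ell .$$
Since $\rho>2$, these bounds are summable over $\ell$. □

### 4.3 The resonance at $1/5$

The frequency $1/5$ attains the growth rate in Lemma 4.2, so the control $1/5$ produces a large flux. However, the state only sees the divergence of the flux inside $\Omega$. The main task in the next proof is to show that this divergence survives in the limit.

**Proposition 4.4** *The constant control $a=\frac15$ satisfies $\operatorname{err}_n(a)\ge c(\rho/8)^n$ for all $n$.*

*Proof* **Step 1: the limit flux.** Let $\zeta=e(1/5)$ and $\gamma_r=1/(5\sin\frac{r\pi}5)$. Checking the residues modulo $5$ gives
$$\psi(k/5)=\gamma_1\operatorname{Im}\zeta^k-\gamma_2\operatorname{Im}\zeta^{2k}. \tag{4.5}$$
Thus $F_n=\gamma_1\operatorname{Im}V_n^\zeta-\gamma_2\operatorname{Im}V_n^{\zeta^2}$, where
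$$V_n^z=\sum_kz^k(\sigma_ku+z\tau_kv)\chi_{S_k^{(n)}} .$$
For $z\in\{\zeta,\zeta^2\}$ we have $z^4=\bar z$ and $z^{15}=1$. On an even level $j$, the factorization of $R_j$ therefore gives
$$\sum_{k<4^j}\sigma_kz^k=\sum_{k<4^j}\tau_kz^k=\Lambda_z^{j/2},\qquad\Lambda_\zeta=\Lambda,\quad\Lambda_{\zeta^2}=4-\sqrt5. \tag{4.6}$$
In particular, $E_{n-2}V_n^z=\frac{\Lambda_z}{16}V_{n-2}^z$.

Let $n$ be even. Put $U_n=(4/\rho)^nV_n^\zeta$ and $\delta=\log_2(4/\rho)\in(0,1)$. Then $E_iU_n=U_i$ for even $i\le n$, and $\|E_iU_n\|_\infty\le C2^{\delta i}$ for all $i\le n$. For even $i\le n$ and vector fields $\varphi\in W^{1,1}$, (A.1) gives
$$\Big|\int(U_n-U_i)\cdot\varphi\Big|\le C2^{-(1-\delta)i}\|\nabla\varphi\|_1 .$$
Hence $U_n$ converges in $(W^{1,1})^*$ to some $U$. Choosing $2^{-i}$ comparable to $r$, we find
$$|\langle U,\varphi\rangle|\le Cr^{-\delta}\big(\|\varphi\|_1+r\|\nabla\varphi\|_1\big)\qquad\text{for }0<r\le1. \tag{4.7}$$

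The other frequency satisfies $(4/\rho)^n\|E_iV_n^{\zeta^2}\|_\infty\le C2^{\delta i}(\Lambda_{\zeta^2}/\Lambda)^{(n-i)/2}$. By (A.2) with $m=0$, it follows that $(4/\rho)^nV_n^{\zeta^2}\to0$ in $(W^{1,1})^*$. Lemma 4.1 and $\rho>2$ now show, along even $n$ and for real $w\in C_c^\infty(\Omega)$, that
$$(8/\rho)^n\int\big(\tfrac15-\omega^{(n)}\big)w\ \longrightarrow\ \frac{\gamma_1}2\langle\operatorname{Im}\operatorname{div}U,w\rangle. \tag{4.8}$$

**Step 2: two properties of $U$.** The distribution $U$ does not vanish on the open set $\Omega$. Indeed, $\langle U,u\rangle=\int U_0\cdot u=2$. Take cutoff functions $\chi_r\in C_c^\infty(\Omega)$ with $\|1-\chi_r\|_1\le Cr$ and $\|\nabla\chi_r\|_1\le C$. Then (4.7) gives $\langle U,\chi_ru\rangle=2+O(r^{1-\delta})$.

Moreover, $U$ is self-similar. For even $n$ and $0\le l<16$, the definitions give $U_{n+2}\circ T_l^{(2)}=\frac{16}\Lambda\zeta^lg_lU_n$. Hence, as distributions on $\Omega$,
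$$U\circ T_l^{(2)}=\frac{16}\Lambda\zeta^lg_lU. \tag{4.9}$$

**Step 3: the limit in (4.8) is not identically zero.** Suppose that $\operatorname{div}U$ is real. By (4.9), $(\operatorname{div}U)\circ T_1^{(2)}=\frac{64}\Lambda\zeta\operatorname{div}U$, so $\zeta\operatorname{div}U$ is real too. This forces $\operatorname{div}U=0$. Thus $U=J\nabla\Psi$ for a distribution $\Psi$ on $\Omega$, where $J$ is the rotation by a right angle.

We show that $\Psi\in C(\overline\Omega)$. Fix $\eta\in C_c^\infty(\Omega)$ with integral one. For $x\in\overline\Omega$ and $0<r\le1$, define the distributional pairing
$$\Psi_r(x)=\int\Psi\big((1-r)x+ry\big)\eta(y)\,dy .$$
By convexity of $\Omega$, this is well defined and continuous on $\overline\Omega$. Its derivative is
$$\partial_r\Psi_r(x)=\int\nabla\Psi\big((1-r)x+ry\big)\cdot(y-x)\,\eta(y)\,dy .$$
This pairs $\nabla\Psi$ with a test field $\varphi$ satisfying $\|\varphi\|_1\le C$ and $\|\nabla\varphi\|_1\le C/r$. By (4.7), $|\partial_r\Psi_r|\le Cr^{-\delta}$. As $\delta<1$, the functions $\Psi_r$ converge uniformly on $\overline\Omega$ as $r\to0$. They also converge to $\Psi$ as distributions, so $\Psi\in C(\overline\Omega)$.

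Since $g^{\mathsf T}J^{-1}g=(\det g)J^{-1}$, (4.9) implies
$$\Psi\circ T_l^{(2)}=\lambda_l\Psi+\text{const}\quad\text{on }\overline\Omega,\qquad\lambda_l=\frac4\Lambda\zeta^l\det g_l. \tag{4.10}$$
Let $Y=\Psi(1,0)-\Psi(0,0)$. The increment of $\Psi$ from the entry to the exit of $S_l^{(2)}$ is $\lambda_lY$. Adding these increments along the curve gives $Y=Y\sum_l\lambda_l$.

The four generators have determinants of signs $-,+,+,-$, and $-1+z+z^2-z^3=-(1-z)(1-z^2)$. Multiplying the values at $z=\zeta$ and $z=\zeta^4$, we get
$$\sum_{l<16}\lambda_l=\frac4\Lambda\prod_{s=1}^4(1-\zeta^s)=\frac{20}{4+\sqrt5}\ne1 .$$
Hence $Y=0$. Iterating (4.10) shows $\Psi(p_{k+1})=\Psi(p_k)$ on every even level. These points are dense, so $\Psi$ is constant and $U=0$ on $\Omega$. This contradicts Step 2.

**Step 4: conclusion.** Choose $w$ with a nonzero limit in (4.8). Then (2.2) proves the claim for large even $n$. Since $\omega^{(n+1)}\circ T_0=\omega^{(n)}$, the test function $w\circ T_0^{-1}$, extended by zero, proves it for large odd $n$. The finitely many remaining errors are positive because $K$ is injective. □

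### 4.4 The exact worst-case rate

**Theorem 4.5** *Consider SUR on the Hilbert dissection of the unit square, and let $\kappa=\frac32-\log_{16}(4+\sqrt5)$. Uniformly in $0\le m\le n$,*
$$\sup_{a\in X_m}\operatorname{err}_n(a)=\Theta\Big(\overline\Delta_n^{1/2}\big(\overline\Delta_n/\overline\Delta_m\big)^{\kappa-1/2}\Big).$$
*Moreover, the constant control $\frac15$ satisfies $\operatorname{err}_n(\frac15)=\Theta(\overline\Delta_n^\kappa)$.*

*Proof* Put $j=n-m$. The asserted size of the supremum is $h(\rho/4)^j$. The upper bound follows from (4.4) and Proposition 4.3. Proposition 4.4 then gives the second claim, and also the lower bound for any bounded range of $m$. Since $X_{m-1}\subset X_m$, it remains to prove the lower bound for large $m$ and even $j$.

For each cell $S_l^{(m-1)}$, choose a sign $s_l$. Give its four children the values $(0,\frac15,\frac45,0)$ if $s_l=1$, and $(0,\frac45,\frac15,0)$ if $s_l=-1$. This defines $a\in X_m$. Put $L=4^j$.

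The accumulated error vanishes on the first and the last child. At the local index $0\le k\le L$, it equals $s_l\psi(k/5)$ on the second child and $s_l\psi((L-k)/5)$ on the third. Both middle children have the orientation $g_l$ of their parent. The values of $F_n$ on them therefore add up to $s_lg_l(bu+b'v)$ and $s_lg_l(b'u+bv)$, respectively, where
$$b=\sum_{k<L}\sigma_k\psi(k/5),\qquad b'=\sum_{k<L}\sigma_{L-1-k}\psi((k+1)/5).$$
By (4.5) and (4.6), we have $b=0$ and
$$b'=\gamma_1\sin\tfrac{2\pi}5\,\rho^j-\gamma_2\sin\tfrac{4\pi}5\,(4-\sqrt5)^{j/2}\ge\psi(\tfrac15)\,\rho^j=\rho^j/5 .$$
Thus $E_{m-1}F_n=s_lb'g_l(u+v)/(4L)$ on $S_l^{(m-1)}$, where $g_l(u+v)$ is one of $(\pm2,0)$, $(0,\pm2)$.

Fix $w\in C_c^\infty(\Omega)$ with $\nabla w=(1,1)$ on $[\frac14,\frac34]^2$. Choose the signs $s_l$ so that every cell contributes nonnegatively to $\int E_{m-1}F_n\cdot\nabla w$. For $m\ge3$, this integral is at least $\frac1{40}(\rho/4)^j$. By (A.1), (4.3) and Proposition 4.3,
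$$\Big|\int(F_n-E_{m-1}F_n)\cdot\nabla w\Big|\le C\sum_{i=m}^n2^{-i}(\rho/4)^{n-i}\le C2^{-m}(\rho/4)^j .$$
We also have $h\le2^{-m}(\rho/4)^j$. Lemma 4.1 now gives
$$\Big|\int(a-\omega^{(n)})w\Big|\ge\big(\tfrac1{80}-C2^{-m}\big)\,h\,(\rho/4)^j .$$
For large $m$, (2.2) completes the proof. □

*Remark 4.6* The slow controls occur as solutions of relaxed problems. Every relaxed control $a$ is the unique minimizer for $j(y)=\frac12\|y-Ka\|_2^2$, and the optimality gap of its rounding is $\frac12\operatorname{err}_n(a)^2$. For $a=\frac15$, a refinement reduces the state error by an average factor of $8/\rho\approx3.2$ instead of $4$.

## 5 Typical controls

The next two results show that the order observed in [8] is the typical one. Both concern the Hilbert dissection.

**Theorem 5.1** *There is a null set $\mathcal N\subset[0,1]$ with the following property. For every $m$ and every $a\in X_m$ that takes no value in $\mathcal N$, we have $\operatorname{err}_n(a)=\Theta(\overline\Delta_n)$, with constants depending on $a$.*

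*Proof* We first show that $\|R_j\|_{L^1(0,1)}\le Cr^j$ for some $r\in[1,2)$. The discrete Parseval identity gives $\frac1{16}\sum_{s<16}|R_2(x+\frac s{16})|^2=16$. Hence
$$M(x):=\frac1{16}\sum_{s<16}\big|R_2(x+\tfrac s{16})\big|\le4,$$
with equality only if all sixteen moduli equal $4$.

Suppose that equality holds. We have $R_2(x+\frac s{16})=P(x+\frac s{16})P(4x+\frac s4)$, so $|P(x+\frac s{16})|^2$ depends only on $s$ modulo $4$. Its mean on each residue class is $4$. Then $|P|^2-4$ has sixteen zeros, which is impossible for a nonzero trigonometric polynomial of degree three.

By continuity, $\max M\le r^2$ for some $r\in[1,2)$. The identity $R_{j+2}(x)=R_2(x)R_j(16x)$ gives $\|R_{j+2}\|_1\le r^2\|R_j\|_1$, as required.

Vaaler's inequality (A.4) with $H=L=4^j$ yields
$$B_j(\theta)\le\sum_{\mu=1}^L\frac{|R_j(\mu\theta)|}\mu+\frac1L\sum_{\mu=0}^L\Big|\sum_{k<L}e(k\mu\theta)\Big| .$$
The Dirichlet kernel of length $L$ has $L^1$-norm $O(j+1)$. Hence the right-hand side has integral at most $C(j+1)r^j$ over $[0,1]$. It follows that $\sum_j2^{-j}B_j(\theta)<\infty$ outside a null set $\mathcal N$, to which we add $0$ and $1$. Now (4.4) gives the upper bound, and Proposition 3.2 gives the lower bound. □

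**Theorem 5.2** *Let $a\in H^1(\Omega)$ satisfy $\varepsilon\le a\le1-\varepsilon$ for some $\varepsilon>0$. Then, for $n\ge1$,*
$$\int_{-\varepsilon}^{\varepsilon}\operatorname{err}_n(a+\theta)^2\,d\theta\le C_a\,n\,\overline\Delta_n^2 .$$
*For almost every $\theta\in(-\varepsilon,\varepsilon)$ and every $\gamma>1$, we have $\operatorname{err}_n(a+\theta)=O(n^\gamma\overline\Delta_n)$.*

*Proof* We have $|\int(a-E_na)w|\le Ch^2\|\nabla a\|_2\|\nabla w\|_2$. By (4.1) and Lemma 4.1,
$$\operatorname{err}_n(a+\theta)\le C_ah^2+Ch\|F_n\|_{(H^1)^*},$$
where $F_n$ is formed from $\phi_k=\psi(A_k+k\theta)$. We use this formula for all $\theta\in[-\frac12,\frac12]$ and integrate over that interval. Note that $\phi_0=0$.

The function $\psi$ has mean zero and Fourier coefficients of modulus $1/(2\pi|\mu|)$. As in Franel's classical integral, Parseval's identity gives $|\int\phi_k\phi_l\,d\theta|\le\gcd(k,l)^2/(12kl)$ for $k,l\ge1$. Moreover,
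$$\sum_{k,l=1}^N\frac{\gcd(k,l)^2}{kl}\le\sum_{g=1}^N\Big(1+\log\frac Ng\Big)^2\le5N .$$

Let $(\varphi_\xi)_{\xi\in\mathbb N_0^2}$ be the orthonormal cosine basis of $L^2(\Omega)$. Since $|\varphi_\xi|\le2$, the two estimates give $\int|(F_n,\varphi_\xi)|^2\,d\theta\le Ch^4N=Ch^2$. We have
$$\|F_n\|_{(H^1)^*}^2=\sum_\xi\frac{|(F_n,\varphi_\xi)|^2}{1+\pi^2|\xi|^2} .$$
After integration in $\theta$, the terms with $|\xi|\le1/h$ contribute at most $Cnh^2$. The others contribute at most $h^2\|F_n\|_2^2\le h^2$. This proves the first claim.

Consequently, $\sum_nn^{-2\gamma}\overline\Delta_n^{-2}\operatorname{err}_n(a+\theta)^2$ is integrable in $\theta$ for each $\gamma>1$, and hence finite almost everywhere. Taking a sequence $\gamma\downarrow1$ proves the second claim. □

## 6 A dissection without resonances

Let $r_0=1$, $r_{2l}=r_l$ and $r_{2l+1}=(-1)^lr_l$ define the Rudin–Shapiro sequence. For every finite interval $I\subset\mathbb N_0$ and every $x\in\mathbb R$, it satisfies [1, Thm 3]
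$$\Big|\sum_{l\in I}r_le(lx)\Big|\le\sqrt{10|I|}. \tag{6.1}$$
Enumerate the vectors $(\pm1,\pm1)$ as $\xi_0,\dots,\xi_3$. We define the *Rudin–Shapiro dissection* recursively. If $S_l^{(i)}$ has center $c$, then $S_{4l+s}^{(i+1)}$ is its child with center $c+2^{-i-2}r_l\xi_s$.

**Theorem 6.1** *For SUR on the Rudin–Shapiro dissection, all $0\le m\le n$ and all $a\in X_m$,*
$$\operatorname{err}_n(a)\le C\,2^m(n-m+1)^3\,\overline\Delta_n .$$

*Proof* Let $f=a-\omega^{(n)}$ and $\|w\|_{H^2}\le1$. Then
$$\int fw=\int fE_0w+\sum_{i<n}I_i,\qquad I_i=\int f\,(E_{i+1}w-E_iw).$$
By (2.1), the integral of $f$ over any cell of level at most $n$ has modulus at most $h^2$. Poincaré's inequality therefore gives $|I_i|\le C2^ih^2$. The first term and the terms with $i<m$ thus contribute at most $C2^mh^2$.

Let $m\le i<n$ and $L=4^{n-i-1}$. The integral of $f$ over $S_{4l+s}^{(i+1)}$ is $h^2(\phi_{(4l+s+1)L}-\phi_{(4l+s)L})$. On this cell, Lemma A.2 gives
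$$E_{i+1}w-E_iw=2^{-i-2}r_l\,\xi_s\cdot E_i\nabla w+O\big(2^{-i}\|D^2w\|_{L^2(S_l^{(i)})}\big).$$
Summing over the cells yields
$$I_i=2^{i-2}h^2\sum_{s=0}^3\int(G_{s+1}-G_s)\,\xi_s\cdot\nabla w+O(h^2),\qquad G_s=\sum_lr_l\,\phi_{(4l+s)L}\,\chi_{S_l^{(i)}} .$$

Within a cell of level $i-j\ge m$, the map $l\mapsto A_{(4l+s)L}$ is affine for each $0\le s\le4$. Lemma A.3 and (6.1) give $\|E_{i-j}G_s\|_\infty\le C(j+1)2^{-j}$. By (A.2), $|I_i|\le C2^m(i-m+1)^2h^2$. Summation over $i$ and (4.1) finish the proof. □

For a fixed non-binary $a\in X_m$, Proposition 3.2 shows that no rounding on these grids does better, apart from the logarithmic factor.

## 7 Conclusion

Along the Hilbert curve, the linear rate observed in [8] holds for almost every cellwise constant control. It fails for the constant $1/5$, whose exponent $\kappa$ is the worst in that class, and smooth controls can be as slow as measurable ones. The Hilbert and Rudin–Shapiro dissections obey the same bound $\overline\Delta/2$ on the integrality gap but have different worst-case exponents on $X_m$. That bound therefore does not determine the accuracy of the state.

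Except for Theorem 3.1, our results concern two control values, where (2.1) is available. We have not determined the analogue of $\kappa$ for more values or for $d\ge3$. We also do not know whether the logarithms in Theorems 5.2 and 6.1 are necessary.

## A Auxiliary statements

**Lemma A.1** *Let $G$ be constant on the cells of level $n$, let $\varphi\in W^{1,1}(\Omega)$, and let $m\le n$. Both functions may be vector-valued. Then*
$$\Big|\int(G-E_mG)\cdot\varphi\Big|\le C\|\nabla\varphi\|_1\sum_{i=m+1}^n2^{-i}\|E_iG\|_\infty, \tag{A.1}$$
$$\Big|\int G\cdot\varphi\Big|\le C2^m\|\varphi\|_{W^{1,1}}\sum_{i=m}^n2^{-i}\|E_iG\|_\infty. \tag{A.2}$$

*Proof* We have $\int(E_iG-E_{i-1}G)\cdot\varphi=\int E_iG\cdot(\varphi-E_{i-1}\varphi)$. Poincaré's inequality gives $\|\varphi-E_{i-1}\varphi\|_1\le C2^{-i}\|\nabla\varphi\|_1$. Summation proves (A.1), and adding $\|E_mG\|_\infty\|\varphi\|_1$ proves (A.2). □

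**Lemma A.2** *Let $S$ be a square of side $h$ and center $c$. Let $\bar w$ and $\overline{\nabla w}$ be the means of $w\in H^2(S)$ and of its gradient. Then*
$$|w(x)-\bar w-\overline{\nabla w}\cdot(x-c)|\le Ch\|D^2w\|_{L^2(S)}\qquad\text{for all }x\in\overline S .$$

*Proof* The function inside the modulus and its gradient both have mean zero. For $h=1$, apply Poincaré's inequality twice and the embedding $H^2(S)\subset C(\overline S)$. The general case follows by scaling. □

The next lemma rests on the known fact that a finite digital line segment can be generated by a rational slope, see [3]. We include the argument.

**Lemma A.3** *Let $L\ge2$ and $b_0,\dots,b_{L-1}\in\mathbb R$. Put $R(x)=\sum_kb_ke(kx)$ and $b^*=\max_{J\le L}|\sum_{k<J}b_k|$. For all $\beta,\theta\in\mathbb R$ there is a reduced fraction $p/q$ with $1\le q<L$ such that*
$$\Big|\sum_{k<L}b_k\psi(\beta+k\theta)\Big|\le4b^*+\sum_{1\le\mu\le q/2}\frac{|R(\mu p/q)|}\mu .$$

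*Proof* Let $z_k=\lfloor\beta+k\theta+\frac12\rfloor$. The function $t\mapsto\max_k(kt-z_k)-\min_k(kt-z_k)$ is piecewise linear, coercive, and smaller than one at $\theta$. It attains its minimum at a breakpoint, which has the form $(z_k-z_l)/(k-l)=p/q$ with $q<L$. Hence there is $\beta'$ with $\beta'+kp/q-z_k\in[-\frac12,\frac12)$ for all $k<L$.

The difference $\psi(\beta+k\theta)-\psi(\beta'+kp/q)$ is then affine in $k$ and bounded by one. By Abel summation, its sum against $b_k$ has modulus at most $3b^*$.

The function $s\mapsto\psi(\beta'+s/q)$ on $\mathbb Z/q\mathbb Z$ has cyclic variation at most $2$. For $0<|\mu|\le q/2$, its $\mu$-th Fourier coefficient is therefore bounded by $2/(q|1-e(\mu/q)|)\le1/(2|\mu|)$. Its mean is bounded by $\frac12$. Inserting the finite Fourier expansion at $s=kp$ proves the claim. □

Finally, we use two published inequalities. The *large sieve* [12] states that, if the points $x_s$ are $\varepsilon$-separated modulo one, then
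$$\sum_s\Big|\sum_{k<Q}b_ke(kx_s)\Big|^2\le(Q+\varepsilon^{-1})\sum_{k<Q}|b_k|^2. \tag{A.3}$$
*Vaaler's inequality* [15] provides, for each $H\in\mathbb N$, coefficients with $|c_\mu|\le1/(2\pi|\mu|)$ such that, for all real $t$,
$$\Big|\psi(t)-\sum_{0<|\mu|\le H}c_\mu e(\mu t)\Big|\le\frac1{2H+2}\sum_{|\mu|\le H}\Big(1-\frac{|\mu|}{H+1}\Big)e\big(\mu(t+\tfrac12)\big). \tag{A.4}$$
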